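\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dd}{\mathrm d}

\title{The Sharp Lipschitz Threshold for Autoencoders\\ Using the Same Forward Map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider autoencoders that apply a map of $\R^{2d}$, erase the $d$ observed coordinates, and apply the map again. For odd $d\ge3$, the derivative bound of Medina and Lam shows that an orientation-preserving bi-Lipschitz diffeomorphism needs Lipschitz constant $M>\sqrt2$ to reconstruct every input. We show that the threshold changes when the error is measured in values, or when the map may have corners. For every odd $d\ge5$, the infimum of the relative reconstruction error over orientation-preserving $M$-Lipschitz homeomorphisms is $\max\{1-2M^2/3,0\}$. If $M>\sqrt{3/2}$, an invertible ReLU network without biases reconstructs every input exactly, and smooth diffeomorphisms have arbitrarily small error uniformly on $\R^d$. Maps satisfying $G(-u)=-G(u)$ gain nothing: they obey the original bound even without differentiability.
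\end{abstract}

\section{Introduction}

In a dynamical system autoencoder \cite{he2024}, one map $G$ serves as both encoder and decoder. An input $x\in\R^d$ is padded with $d$ hidden zeros and passed through $G$. The observed coordinates are erased, $G$ is applied once more, and the new observed coordinates form the reconstruction $f(x)$. The swap $(x,y)\mapsto(y,x)$ reconstructs perfectly. For odd $d$, however, it reverses orientation, so neither a flow nor an even iterate of a homeomorphism can equal it. Medina and Lam \cite{medina2026} measured the cost of this restriction. For odd $d\ge3$ and orientation-preserving $C^1$ diffeomorphisms with Jacobian singular values in $[m,M]$, they proved
\begin{equation}\label{old}
 \inf_G\ \sup_x\|Df(x)-I\|=\left[1-\frac{M(M-m)}2\right]_+ ,
\end{equation}
where $[t]_+=\max\{t,0\}$. If only the Lipschitz constant $M$ is prescribed, the infimum is $[1-M^2/2]_+$, and exact reconstruction requires $M>\sqrt2$.

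Does the same threshold govern the reconstruction error itself? The proof of \eqref{old} finds its obstruction in a single matrix, the Jacobian of $G$ at the origin. A training loss sees only the values of $f$, and a ReLU network without biases usually has no Jacobian at the origin. Thus the obstruction might persist unchanged, or it might disappear. We show that part of it persists, and we determine how much.

Topological limits on invertible networks are studied in \cite{dupont2019,zhang2019,ren2026}. For autoencoders with separate encoder and decoder, obstructions arise from the latent dimension or the topology of the data \cite{batson2021,kvalheim2023}, in some cases through the Borsuk--Ulam theorem \cite{kvalheim2025}. Here the code and the input have the same dimension, and topology matters only through its effect on the Lipschitz constant. The closest results on errors in values are again in \cite{medina2026}. The finite-data bound there assumes a Lipschitz bound on $Df$, and the exact construction there covers a bounded ball by moving its code far from the origin. Neither determines the error on all of $\R^d$.

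For every odd $d\ge5$, Theorem~\ref{main} gives
\[
 \inf_G\ \sup_{x\in\R^d}\frac{\|f(x)-x\|}{1+\|x\|}
 =\left[1-\frac{2M^2}3\right]_+ .
\]
The infimum is over orientation-preserving $M$-Lipschitz homeomorphisms. It is unchanged if $G$ must be a smooth diffeomorphism, or if $G$ must be a ReLU network. For $\sqrt{3/2}<M<\sqrt2$, a ReLU network therefore reconstructs every input exactly, although every diffeomorphism covered by \eqref{old} has derivative error at least $1-M^2/2$.

The lower bound, Theorem~\ref{lower}, replaces the eigenvector in \cite[Lemma~1]{medina2026} by a point found with a degree argument. For an odd map, this point and its antipode give back the constant in \eqref{old}. For a general map, a comparison of three distances gives $2/3$. To attain this constant, Proposition~\ref{block} nearly collapses $\R^4$ onto two three-dimensional wedges that meet along a line. Their union can be thickened with either orientation, so orientation can be reversed at almost no further cost.

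The lower bound holds in every odd dimension and at every depth. The construction uses one step and needs $d\ge5$. We do not determine the constant for $d=3$, or for a prescribed positive $m$.

\section{A lower bound without derivatives}

For $x,y\in\R^d$, write $Q(x,y)=x$ and $H(x,y)=y$. Following \cite{medina2026}, a map $G$ of $\R^{2d}$ defines
\[
 h(x)=HG(x,0),\qquad g(y)=QG(0,y),\qquad f=g\circ h.
\]
Vector norms are Euclidean and matrix norms are operator norms. In this section $d$ is odd, $0\le m\le M$, and $G$ is an orientation-preserving homeomorphism with
\begin{equation}\label{bounds}
 m\|u-v\|\le\|G(u)-G(v)\|\le M\|u-v\|\qquad\text{for all }u,v.
\end{equation}
This includes the diffeomorphisms in \eqref{old}. Put
\[
 \delta(G)=\limsup_{\|x\|\to\infty}\frac{\|f(x)-x\|}{\|x\|}.
\]

\begin{lemma}\label{pair}
Suppose $G(0)=0$ and $0<c<(1-\delta(G))/M$. Then $h$ and $g$ are onto, and for some constant $C$,
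\begin{equation}\label{growth}
 \|h(x)\|\ge c\|x\|-C,\qquad \|g(y)\|\ge c\|y\|-C.
\end{equation}
Every sufficiently large sphere about zero contains a point $(x,y)$ such that, for some $\mu>1$,
\begin{equation}\label{critical}
 G(x,0)=(\mu g(y),h(x)),\qquad G(0,y)=(g(y),\mu h(x)).
\end{equation}
\end{lemma}
\begin{proof}
We have $\|f(x)-x\|\le(1-Mc)\|x\|+C_0$ for some $C_0$. Thus $f$ is proper of degree one, and $\|f(x)\|\ge Mc\|x\|-C_0$. Since $g$ is $M$-Lipschitz, for $0\le t\le1$,
\[
 M\|h(x)-h(-tx)\|\ge\|f(x)-f(-tx)\|\ge Mc\|x\|-2C_0.
\]
At $t=0$ this gives the bound on $h$. It also shows that $h$ is properly homotopic to the odd map $h(x)-h(-x)$. Odd maps of spheres have odd degree \cite[Prop.~2B.6]{hatcher2002}, so $h$ is onto. Writing $y=h(x)$ gives
\[
 \|g(y)\|\ge Mc\|x\|-C_0\ge c\|y\|-C_0.
\]
Hence $g$ is proper, $\deg g\deg h=1$, and $g$ is onto.

For $0\le s\le1$, put
\[
 \Phi_s(x,y)=\bigl(sQG(x,0)-g(y),\ h(x)-sHG(0,y)\bigr).
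\]
On a large sphere, $\Phi_0$ is nonzero and has degree $\deg g\deg h=1$. The map $\Phi_1=G(x,0)-G(0,y)$ is homotopic to $G(x,-y)$ through
\[
 G(x,-ty)-G(0,(1-t)y),
\]
which is nonzero by injectivity. Its degree is therefore $(-1)^d=-1$. Some $\Phi_s$ with $0<s<1$ must vanish on the sphere. Take $\mu=1/s$.
\end{proof}

\begin{theorem}\label{lower}
Under \eqref{bounds},
\begin{equation}\label{floor}
 \delta(G)\ge1-\frac{2M^2(M-m)}{3M-m}\ge1-\frac{2M^2}3.
\end{equation}
If $G$ is odd, then $\delta(G)\ge1-M(M-m)/2$.
\end{theorem}
\begin{proof}
Subtracting $G(0)$ from $G$ changes $f$ by a bounded function. We may therefore assume $G(0)=0$, and also $\delta(G)<1$. Take $c,x,y,\mu$ as in Lemma~\ref{pair}, and put $R=\|(x,y)\|$ and $N=\|(g(y),h(x))\|$. Subtracting the two identities in \eqref{critical} gives
\begin{equation}\label{gap}
 (\mu-1)N\ge mR.
\end{equation}
If $G$ is odd, then also $(\mu+1)N=\|G(x,0)-G(0,-y)\|\le MR$. Hence $2N\le(M-m)R$. Letting $R\to\infty$ in \eqref{growth} gives $2c\le M-m$, which proves the last assertion.

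In general, put $t=(M-m)/(2M)$. Choose $x',y'$ with $h(x')=-th(x)$ and $g(y')=-tg(y)$, and put $R'=\|(x',y')\|$. By \eqref{bounds},
\[
\begin{aligned}
 &\|G(x,0)-G(0,y')\|^2+\|G(x',0)-G(0,y)\|^2\\
 &\qquad+\|G(x',0)-G(0,y')\|^2\le M^2(R^2+2R'^2).
\end{aligned}
\]
With $z=QG(x',0)$, the observed coordinates contribute
\[
 (\mu+t)^2\|g(y)\|^2+\|z-g(y)\|^2+\|z+tg(y)\|^2
 \ge\left[(\mu+t)^2+\tfrac12(1+t)^2\right]\|g(y)\|^2.
\]
The hidden coordinates obey the same bound with $h(x)$ in place of $g(y)$. Using \eqref{gap}, we obtain
\[
 \bigl((1+t)N+mR\bigr)^2+\tfrac12(1+t)^2N^2\le M^2(R^2+2R'^2).
\]
By \eqref{growth}, $cR\le N+2C$ and $cR'\le tN+2C$. Let $R\to\infty$ along a sequence on which $cR/N\to\theta\in[0,1]$. With $b=(1+t)c$, the limit is
\[
 (b+m\theta)^2+\tfrac12b^2\le M^2\theta^2+\tfrac12(M-m)^2.
\]
If $b>M-m$, each term on the left exceeds the corresponding term on the right. Thus $c\le2M(M-m)/(3M-m)$. Let $c\uparrow(1-\delta(G))/M$.
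\end{proof}

For $d\ge3$ and $m>0$, the linear maps of \cite[Theorem~2]{medina2026} attain the bound for odd maps whenever it is nonnegative. The zero-bias $\tanh$ networks used in that paper are odd. The theorem applies to $G=F^K$ at every depth $K$, and its orientation hypothesis is automatic when $F$ is a homeomorphism and $K$ is even.

\section{An orientation-reversing block}

The swap of $\R^2\times\R^2$ preserves orientation. We construct an almost nonexpansive map that reverses orientation and still transfers each plane to the other with factor $2/3$. Write $X=\R^2\times\{0\}$ and $Y=\{0\}\times\R^2$.

A map is homogeneous if $T(\lambda w)=\lambda T(w)$ for $\lambda\ge0$. A \emph{conical diffeomorphism} is a homogeneous map of $\R^n$ that restricts to a $C^1$ diffeomorphism of $\R^n\setminus\{0\}$. Such a map is bi-Lipschitz. We call it smooth if the restriction is $C^\infty$. If a homogeneous map is $C^1$ with invertible Jacobian away from zero, then $T(w)=DT(w)w\ne0$ and $T/\|T\|$ is a covering of the unit sphere. It is therefore a conical diffeomorphism if $n\ge3$, or if $n=2$ and its degree is $\pm1$.

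Isotopies below consist of conical diffeomorphisms and are jointly $C^1$ away from zero. Every conical diffeomorphism of $\R^2$ is isotopic to an orthogonal map, and every smooth one of $\R^4$ is smoothly isotopic to one. Indeed, $\log\|T\|$ can be deformed linearly to zero on the sphere, and every diffeomorphism of $S^1$ or $S^3$ is isotopic to an orthogonal map. For $S^3$, this is Cerf's theorem \cite{cerf1968}.

We first remove a conical singularity by varying parameters slowly in the logarithm of the radius. This device goes back at least to John \cite{john1961} and also underlies \cite[Theorem~4]{medina2026}. For small $\varepsilon>0$, choose smooth nondecreasing functions $\chi,\tau:[0,\infty)\to[0,1]$, both equal to one on $[\varepsilon,\infty)$, and a number $r_0>0$ such that
\begin{equation}\label{cutoffs}
 \tau=0\text{ on }[0,r_0],\qquad
 \chi=\varepsilon\text{ wherever }\tau<1,\qquad
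 r\tau'\le\varepsilon,\qquad r\chi'\le\varepsilon\chi.
\end{equation}
They exist because $\int_0^\varepsilon\dd r/r=\infty$.

\begin{lemma}\label{slow}
Let $\Psi_\tau$, $0\le\tau\le1$, be an isotopy on $\R^n$ with $\Psi_0$ linear. For small $\varepsilon$,
\[
 \Psi^\varepsilon(v)=\chi(\|v\|)\Psi_{\tau(\|v\|)}(v)
\]
is a bi-Lipschitz diffeomorphism of $\R^n$ with $D\Psi^\varepsilon=\chi\,(D\Psi_\tau+O(\varepsilon))$. For $j\ge1$, the map $\iota(p,v)=(p,\|p\|\Psi^\varepsilon(v/\|p\|))$ extends to a conical diffeomorphism of $\R^j\times\R^n$. It equals $\id\times\Psi_1$ where $\|v\|\ge\varepsilon\|p\|$, and
\begin{equation}\label{diota}
 \dd\iota=\bigl(\dd p,\ \chi\,[D\Psi_\tau(v)\,\dd v+O(\varepsilon)]\bigr),
\end{equation}
with $\chi,\tau$ evaluated at $\|v\|/\|p\|$. The constants depend only on the isotopy. Both maps are smooth if the isotopy is smooth.
\end{lemma}
\begin{proof}
The map $\Psi^\varepsilon$ is linear near zero, and \eqref{cutoffs} gives its derivative elsewhere. For small $\varepsilon$, this derivative and its inverse are bounded on $\R^n$. Hadamard's global inverse function theorem gives the first assertion. The map $\iota$ is $C^1$ away from zero and is a diffeomorphism on each fiber with $p\ne0$. Finally, Euler's identity $D\Psi_\tau(v)v=\Psi_\tau(v)$ shows that $\Psi^\varepsilon(v)-D\Psi^\varepsilon(v)v$ is $O(\varepsilon\chi\|v\|)$ and vanishes for $\|v\|\ge\varepsilon$. This bounds the derivative in $p$.
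\end{proof}

The next lemma makes an approximate transfer exact. Its derivative hypothesis concerns only the tangent planes of the image of $X$, so it permits strong compression along that image.

\begin{lemma}\label{repair}
Let $\Gamma$ be a smooth conical diffeomorphism of $\R^2\times\R^2$, and put $W(x)=\Gamma(x,0)$ and $\phi=\frac32HW$. Suppose that $\varepsilon$ is small, $\Lip(\Gamma)\le1+\varepsilon$, and for all $x\ne0$ and all $u$,
\begin{equation}\label{graph}
 \|\phi(x)-x\|\le\varepsilon\|x\|,\qquad
 \|DW(x)u\|\le(1+\varepsilon)\|D\phi(x)u\|.
\end{equation}
Then there is a smooth conical diffeomorphism $\Gamma'$ of the same orientation with
\[
 H\Gamma'(x,0)=\tfrac23x,\qquad \Gamma'|_Y=\Gamma|_Y,\qquad
 \Lip(\Gamma')\le1+O(1/|\log\varepsilon|).
\]
\end{lemma}
\begin{proof}
Put $\phi_t=(1-t)\id+t\phi$ for $0\le t\le1$. Fix $x\ne0$, and write $A=D\phi(x)$ and $B=DW(x)$. By \eqref{graph}, $\phi$ is a local diffeomorphism away from zero and has degree one. Thus $\det A>0$. Choose $S=I+O(\varepsilon)$ with $S\phi(x)=x$. Then $SA$ fixes $x$, so $SA-I$ has rank at most one. With $A_t=(1-t)I+tSA$ and $\Delta=\det(SA)>0$, it follows that
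\[
 A_t^{-1}=(1-\theta)I+\theta(SA)^{-1},\qquad
 \theta=\frac{t\Delta}{1-t+t\Delta}\in[0,1].
\]
Hence $\|BA_t^{-1}\|\le1+O(\varepsilon)$. Since $D\phi_t-A_t=\frac32t(I-S)HB$, we have $D\phi_t=(I+O(\varepsilon))A_t$. Each $\phi_t$ has degree one and is therefore a conical diffeomorphism. The maps $W_t=W\circ\phi_t^{-1}$ satisfy
\begin{equation}\label{reparam}
 \Lip(W_t)\le1+O(\varepsilon),\qquad
 \|\partial_tW_t(x)\|=O(\varepsilon)\|x\|,
\end{equation}
where the second bound uses $\partial_t\phi_t=\phi-\id$.

Let $r=\|y\|/\|x\|$. Choose smooth functions $t(r),\lambda(r)\in[0,1]$ as follows. The first equals one near zero, vanishes for $r\ge\sqrt\varepsilon$, and has $|t'|\le2/\sqrt\varepsilon$. The second vanishes for $r\le\sqrt\varepsilon$, equals one for $r\ge1$, and has $0\le r\lambda'\le3/|\log\varepsilon|$. For $0\le\nu<1$, put $\lambda_\nu=\nu+(1-\nu)\lambda$ and
\[
 \kappa_\nu(x,y)=\left(\tilde x,\ \lambda_\nu(r)\frac{\|\tilde x\|}{\|x\|}\,y\right),
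 \qquad \tilde x=\phi_{t(r)}^{-1}(x).
\]
This map is the identity for $r\ge1$ and replaces $r$ by $r\lambda_\nu(r)$. For $\nu>0$, we can recover $r$, then $x$, then $y$ from its value. Thus it is a smooth orientation-preserving conical diffeomorphism.

For $r\le\sqrt\varepsilon$, we have $\Gamma\kappa_0(x,y)=W_{t(r)}(x)$, whose derivative has norm at most $1+O(\sqrt\varepsilon)$ by \eqref{reparam}. Elsewhere, $\kappa_0(x,y)=(x,\lambda(r)y)$ has derivative of norm at most $1+O(1/|\log\varepsilon|)$. Since $\kappa_0$ has no zero on the unit sphere, $D(\Gamma\kappa_\nu)\to D(\Gamma\kappa_0)$ uniformly there. Take $\Gamma'=\Gamma\kappa_\nu$ with small $\nu>0$.
\end{proof}

We now describe the two wedges. For $p\in\R$ and $v\in\R^3$, define
\[
 J(p,v)=\left(\Bigl(\frac{p+v_1}{\sqrt2},v_2\Bigr),\Bigl(\frac{p-v_1}{\sqrt2},v_3\Bigr)\right),
 \qquad v^*=(-v_1,v_3,v_2).
\]
The map $J$ is an isometry onto $\R^2\times\R^2$, and replacing $v$ by $v^*$ exchanges the two factors. Put $\mathcal C=\{v:40v_1^2+4v_2^2\le5v_3^2\}$. For $v\in\mathcal C$ and every $p$,
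\begin{equation}\label{cone}
 \|HJ(p,v)\|^2-\tfrac49\|(p,v)\|^2
 =\tfrac1{18}(p-9v_1)^2+\tfrac19(5v_3^2-40v_1^2-4v_2^2)\ge0.
\end{equation}
For $|k|\le1$, put $\vartheta(k)=2\arcsin(\sqrt{2/3}\,k)$ and
\[
 \gamma(k)=(\cos\vartheta(k),\sin\vartheta(k))
 =\left(1-\tfrac43k^2,\ \tfrac{2\sqrt2}3k\sqrt{3-2k^2}\right).
\]

\begin{lemma}\label{flip}
There is a smooth isotopy $\Psi_\tau$ on $\R^3$, of either prescribed orientation, such that $\Psi_0$ is linear and commutes with $*$, and for $|k|\le1$ and $0\le\tau\le1$,
\begin{gather}
 \Psi_1(1,k,0)=\tfrac1{\sqrt2}(\gamma_1(k),0,\gamma_2(k)),\qquad
 \Psi_\tau(-1,0,k)=\Psi_\tau(1,k,0)^*,\label{arcs}\\
 \Psi_0(k,1,0)\in\mathcal C,\qquad \Psi_\tau(1,\pm1,0)\in\mathcal C.\label{ends}
\end{gather}
\end{lemma}
\begin{proof}
Put $\Psi_0(v)=(v_1/10,\ \sigma v_2+v_3,\ v_2+\sigma v_3)$ with $\sigma=19/20$ or $21/20$. These choices have opposite orientations. Both satisfy the first condition in \eqref{ends}, since $40/100+4\sigma^2<5$.

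We move the arc $\Psi_0(1,k,0)=(1/10,\sigma k,k)$ together with its image under $*$. First decrease its coefficient $\sigma$ to zero. The two arcs lie in opposite open half-spaces, and the endpoints of the first stay in $\mathcal C$. The first arc now lies in the plane $v_2=0$, at angle $\arctan(10k)$ from the positive first axis. Interpolate this angle linearly to $\vartheta(k)$, and the radius to $1/\sqrt2$. The angle remains odd in $k$, has positive derivative, and stays in $(-\pi,\pi)$. The second arc lies in the plane $v_3=0$, and the two arcs meet the first axis on opposite sides of zero. The endpoint angles have $|\cos|\le1/3$, which is the condition defining $\mathcal C$ in the plane $v_2=0$.

Radial projection thus gives an isotopy of two disjoint embedded arcs in $S^2$. Parametrize it smoothly in $\tau$. By the isotopy extension theorem \cite[Ch.~8]{hirsch1976}, it extends to a smooth isotopy of $S^2$ starting from the map induced by $\Psi_0$. Extend the positive radial factors smoothly, keeping those of $\Psi_0$ at $\tau=0$, and extend by homogeneity.
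\end{proof}

To map onto the wedges, we use special coordinates on each input plane. For small $\eta>0$ and $(s,a)\ne0$, put
\begin{equation}\label{coords}
\begin{gathered}
 e=\sqrt{[-s]_+^2+\eta^2(s^2+a^2)},\qquad
 \rho=\frac{e+\sqrt{e^2+4a^2}}2,\qquad
 k=\frac a\rho,\qquad z=\frac{\rho+s}2,\\
 \Lambda(s,a)=\left(z-e,\ \tfrac3{2\sqrt2}\rho\gamma_2(k)\right).
\end{gathered}
\end{equation}
These functions are $C^1$, and all except $k$ extend by zero to the origin. We have $\rho(1-k^2)=e$, so $|k|<1$, $z>0$, and $\rho\gamma_1(k)=(4e-\rho)/3$. With subscripts denoting partial derivatives, differentiation and Euler's identity give
\begin{equation}\label{signs}
 \rho_s\le\eta,\qquad k\rho_a\ge0,\qquad |\rho_a|\le1+\eta,\qquad
 k_a=\frac{s\rho_s}{\rho^2}\ge0.
\end{equation}
Inequalities between squared differentials below are inequalities of quadratic forms. Implied constants do not depend on $\eta$.

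\begin{lemma}\label{chart}
For small $\eta$, the map $\Lambda$ is a conical diffeomorphism with $\Lip(\Lambda^{\pm1})=O(1)$, and
\begin{equation}\label{metric}
 \dd z^2+\dd\rho^2+\rho^2\|\dd\gamma(k)\|^2\le(1+O(\eta))\|\dd\Lambda\|^2.
\end{equation}
\end{lemma}
\begin{proof}
Put $U=\rho\gamma(k)$, so the left side of \eqref{metric} is $\dd z^2+\|\dd U\|^2$. This form is comparable to $\dd s^2+\dd a^2$, because $s=2z-\rho$, $a=\rho k$, $\Lip(\rho)=O(1)$, and $\|\gamma'\|$ is bounded above and away from zero. Using $\dd U_2^2\ge\dd\rho^2-\dd U_1^2$ and $3U_1=4e-\rho$, we find
\[
\begin{aligned}
 \|\dd\Lambda\|^2-\dd z^2-\|\dd U\|^2
 &=\dd e^2-2\,\dd z\,\dd e+\tfrac18\dd U_2^2-\dd U_1^2\\
 &\ge\dd e^2-(\dd\rho+\dd s)\dd e+\tfrac18\bigl(\dd\rho^2-(4\,\dd e-\dd\rho)^2\bigr)\\
 &=-\dd e\,(\dd s+\dd e).
\end{aligned}
\]
Now $\dd e=-\theta\,\dd s+O(\eta)$ with $\theta=[-s]_+/e\in[0,1]$. The last form is therefore at least $-O(\eta)(\dd s^2+\dd a^2)$. This proves \eqref{metric} and bounds $(D\Lambda)^{-1}$, while $D\Lambda$ is bounded directly from \eqref{coords}. The second coordinate of $\Lambda$ vanishes only when $a=0$. The induced covering of the circle thus has exactly two points above the first axis, so its degree is $\pm1$.
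\end{proof}

\begin{lemma}\label{collapse}
For small $\eta$, there are a homogeneous map $\pi=(p,v):\R^2\times\R^2\to\R\times\R^3$ and a smooth conical diffeomorphism $\Pi$ between the same spaces with the following properties, for either isotopy in Lemma~\ref{flip}.
\begin{enumerate}
\item[(a)] $\Lip(\pi)=O(1)$ and $\Lip(p,\Psi_1\circ v)\le1+O(\eta)$.
\item[(b)] At the point $(x,0)$ with $x=\Lambda(s,a)$,
\[
 p=\frac{2s+\rho}{3\sqrt2},\qquad v=(\rho,a,0),\qquad HJ(p,\Psi_1(v))=\tfrac23x.
\]
With these values, $\pi(0,x)=(p,v^*)$.
\item[(c)] For $\|w\|=1$, we have $\Pi(w)=\pi(w)+O(\eta)$, and $D\Pi(w)$ is within $O(\eta)$ of an average of $D\pi$, with respect to a probability density, over the ball of radius $\eta$ about $w$. The restrictions of $\Pi-\pi$ to $X$ and $Y$ have derivative $O(\eta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\xi=(s,a)$ and $\zeta=(t,b)$. Evaluate the functions in \eqref{coords} at $\xi$, and use bars for their values at $\zeta$. Put $\ell=\rho-\bar\rho$ and define $\pi_0(\xi,\zeta)=(p,v)$ by
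\[
 p=\frac{4\max\{z,\bar z\}-\rho-\bar\rho}{3\sqrt2}
 =\frac{\max\{2s+\ell,\,2t-\ell\}}{3\sqrt2},\qquad
 v=(\ell,\ [\ell]_+k,\ [-\ell]_+\bar k).
\]
Exchanging $\xi$ and $\zeta$ replaces $v$ by $v^*$. Since $[\ell]_+\le\rho$ and $\rho\,\dd k=\dd a-k\,\dd\rho$, we have $\Lip(\pi_0)=O(1)$. The vectors $(4,-1,-1)/(3\sqrt2)$ and $(0,1,-1)/\sqrt2$ are orthonormal. Almost everywhere on $\{\ell>0\}$, \eqref{arcs} and \eqref{metric} therefore give
\begin{equation}\label{short}
\begin{aligned}
 \dd p^2+\|\dd\Psi_1(v)\|^2
 &=\dd p^2+\tfrac12\dd\ell^2+\tfrac12\ell^2\|\dd\gamma(k)\|^2\\
 &\le\dd z^2+\dd\bar z^2+\dd\rho^2+\dd\bar\rho^2+\rho^2\|\dd\gamma(k)\|^2\\
 &\le(1+O(\eta))\bigl(\|\dd\Lambda(\xi)\|^2+\|\dd\Lambda(\zeta)\|^2\bigr).
\end{aligned}
\end{equation}
The final bound holds on $\{\ell<0\}$ by symmetry, and $\{\ell=0\}$ has measure zero.

The change of coordinates $\Lambda^{-1}\times\Lambda^{-1}$ need not be $C^1$ along $X\cup Y$, so we modify it. Apply Lemma~\ref{slow} to an isotopy from a linear map to $\Lambda^{-1}$, with a parameter $\varepsilon'$ chosen after $\eta$. Use the resulting map $\iota$ on each plane in turn, with the other plane in the role of $p$. The composite $\Xi$ is a conical diffeomorphism that agrees with $\Lambda^{-1}\times\Lambda^{-1}$ on $X\cup Y$. By \eqref{diota}, the derivative of $(\Lambda\times\Lambda)\circ\Xi$ has the form $\operatorname{diag}(c_1I,c_2I)$ with $c_1,c_2\in[0,1]$, up to an error tending uniformly to zero with $\varepsilon'$. Choose $\varepsilon'$ so that this map is $(1+\eta)$-Lipschitz. Then $\Lip(\Xi)=O(1)$, and $\pi=\pi_0\circ\Xi$ satisfies (a) by \eqref{short}. It satisfies (b) because, at $\zeta=0$,
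\[
 HJ(p,\Psi_1(v))=\left(\frac{4z-\rho-3\rho\gamma_1(k)}6,\ \frac{\rho\gamma_2(k)}{\sqrt2}\right)=\tfrac23\Lambda(s,a).
\]

To obtain an invertible map, put
\[
 T=\pi_0+\eta\,(s+t,\ 2t-2s,\ a,\ b).
\]
We compute its Jacobian in the variables $(s,t,a,b)$ where $\ell>0$. There $\dd T_4=\eta\,\dd b$, and modulo $\dd b$,
\[
\begin{aligned}
 \dd T_2&=(\rho_s-2\eta)\,\dd s+(2\eta-\bar\rho_t)\,\dd t+\rho_a\,\dd a,\\
 \dd T_3-k\,\dd T_2&=k(2\eta-\ell\rho_s/\rho)\,\dd s-2\eta k\,\dd t+(\ell k_a+\eta)\,\dd a.
\end{aligned}
\]
Also $\dd\ell=\dd T_2+2\eta(\dd s-\dd t)$. Since $3\sqrt2>2$, either branch of the maximum gives $\dd T_1=\alpha_1\dd s+\alpha_2\dd t$ modulo $\dd T_2$, with $\alpha_1,\alpha_2>0$. Consequently, $\det DT=\eta(\alpha_1\Delta_1+\alpha_2\Delta_2)$, where
\[
\begin{aligned}
 \Delta_1&=(2\eta-\bar\rho_t)(\ell k_a+\eta)+2\eta k\rho_a,\\
 \Delta_2&=(2\eta-\rho_s)(\ell k_a+\eta)+k\rho_a(2\eta-\ell\rho_s/\rho).
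\end{aligned}
\]
Both are at least $\eta^2$ by \eqref{signs} and $0\le\ell\le\rho$, including in the limit $\ell\downarrow0$. The exchange of $\xi,\zeta$ and the map $*$ both have determinant one, so the same positivity holds for $\ell<0$.

We claim that at every nonzero point, each convex combination of limiting Jacobians of $T$ is invertible. This is the nonsingularity condition of Clarke \cite{clarke1976}. If $\xi,\zeta\ne0$, there are at most two choices for the first row and two for the remaining rows. The latter occur at $\ell=0$ and differ by the rank-one matrix $(0,k,\bar k)^\top\dd\ell$. The determinant is thus affine in each of the two interpolation parameters, and we have shown that it is positive at all four corners. If $\zeta=0$, then $\ell>0$ and $z>\bar z$ nearby. Only the covector $\dd\bar\rho$ has several limits, and $DT$ is affine in it. The computation used only $\bar\rho_t\le\eta$, which is preserved by convex combinations. The case $\xi=0$ is symmetric, and the claim follows. It also holds for $T\circ\Xi$.

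Let $\omega$ be a smooth probability density on the matrices $A$ with $\|A-I\|\le\eta$, and put
\[
 \Pi(w)=\int T\Xi(Aw)\,\omega(A)\,\dd A.
\]
This map is homogeneous and smooth away from zero, with derivative $\int D(T\Xi)(Aw)A\,\omega(A)\,\dd A$. By the claim and compactness of the unit sphere, the derivative is invertible once $\omega$ is supported close enough to $I$. Thus $\Pi$ is a conical diffeomorphism. Since $\Lip(T\Xi-\pi)=O(\eta)$, the first two assertions of (c) hold. Finally, $\partial_\xi\pi_0$ is continuous near $X\setminus\{0\}$, and $\Xi$ is $C^1$ and preserves $X$. Hence $\partial_x\pi$ is continuous at points of $X\setminus\{0\}$. The same holds for $\partial_y\pi$ along $Y$. Shrinking the support of $\omega$ gives the last assertion.
\end{proof}

\begin{proposition}\label{block}
For every $L>1$, there is a smooth orientation-reversing conical diffeomorphism $\Gamma$ of $\R^2\times\R^2$ with
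\begin{equation}\label{transfer}
 \Lip(\Gamma)<L,\qquad H\Gamma(x,0)=\tfrac23x,\qquad Q\Gamma(0,y)=\tfrac23y.
\end{equation}
\end{proposition}
\begin{proof}
Take either isotopy from Lemma~\ref{flip}, and let $\iota$ be the map of $\R\times\R^3$ given by Lemma~\ref{slow}. Choose $\varepsilon$ first and then $\eta$, sufficiently small in terms of $\varepsilon$ for both isotopies. With $\chi$ as in \eqref{cutoffs}, put
\[
 \Gamma_0(w)=\chi\bigl(\|\Pi(w)\|/\|w\|\bigr)\,J\iota\Pi(w).
\]
The scalar factor is positive and constant on rays, so $\Gamma_0$ is a smooth conical diffeomorphism. The map $\Pi$ does not depend on the isotopy. Choose the isotopy for which $\Gamma_0$ reverses orientation. We verify the hypotheses of Lemma~\ref{repair} with $O(\varepsilon)$ in place of $\varepsilon$.

First, $\Lip(\iota\pi)\le1+O(\varepsilon)$. This follows from \eqref{diota} and Lemma~\ref{collapse}(a), using $\chi\le1$ where $\tau=1$ and $\chi=\varepsilon$ elsewhere. The derivative $D\iota$ is independent of $\eta$ and uniformly continuous outside any ball about zero. For small $\eta$, Lemma~\ref{collapse}(c) therefore gives
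\[
 \|D(\iota\Pi)(w)\|\le1+O(\varepsilon)\qquad\text{whenever }\|\Pi(w)\|\ge r_0\|w\|.
\]
At all other points, this norm is $O(1)$ and the scalar factor equals $\varepsilon$. Differentiating the factor contributes $O(r\chi'(r))=O(\varepsilon)$, where $r=\|\Pi(w)\|/\|w\|$. Thus $\Lip(\Gamma_0)\le1+O(\varepsilon)$.

On $X$, Lemma~\ref{collapse}(b) and (c) bound $r$ below by an absolute constant, so the factor is one. Also $\|\iota(w)-(\id\times\Psi_1)(w)\|=O(\varepsilon)\|w\|$. These facts give the first condition in \eqref{graph}. For the second, we must show that every vector $u$ tangent to $\Gamma_0(X)$ satisfies
\begin{equation}\label{tangent}
 \|Hu\|\ge\bigl(\tfrac23-O(\varepsilon)\bigr)\|u\|.
\end{equation}
Let $x=\Lambda(s,a)$ with $s^2+a^2=1$. If $\rho\ge4\varepsilon$, then $\iota=\id\times\Psi_1$ near $\pi(x,0)$ and $\Pi(x,0)$. As $\eta\to0$, the derivatives of $\Gamma_0|_X$ and $J(p,\Psi_1\circ v)|_X$ become uniformly close at these points. Lemma~\ref{collapse}(a) and (b) then give \eqref{tangent}.

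If $\rho<4\varepsilon$, then $|a|,[-s]_+<4\varepsilon$, so $s=1-O(\varepsilon)$. Write $\Pi(x,0)=(p,v)$. The tangent plane of $\Pi(X)$ contains this radial vector, which is $(\sqrt2/3,0)+O(\varepsilon)$. Subtracting a multiple of it from $\partial_a\Pi(\Lambda(s,a),0)$ gives a second tangent vector
\[
 \bigl(0,\ (\rho_a,1,0)+O(\varepsilon)\bigr).
\]
By Euler's identity and \eqref{diota}, the tangent plane of $\iota\Pi(X)$ is spanned by
\begin{equation}\label{span}
 (1,0)+O(\varepsilon)\quad\text{and}\quad(0,n+O(\varepsilon)),
 \qquad n=D\Psi_\tau(v)(\rho_a,1,0).
\end{equation}
If $\tau=0$, then \eqref{signs} puts $n$ within $O(\eta)$ of $\Psi_0(k',1,0)$ for some $|k'|\le1$. If $\tau>0$, then $\|v\|\ge r_0|p|$. Since $e=\eta$ and $v=(\rho,a,0)+O(\eta)$, we then have $v/|a|\to(1,\pm1,0)$ and $\rho_a\to\pm1$ uniformly as $\eta\to0$, where the sign is that of $a$. Euler's identity gives $n=\pm\Psi_\tau(1,\pm1,0)+O(\varepsilon)$ for small $\eta$. In both cases, \eqref{ends} shows that $n$ is within $O(\varepsilon)$ of a vector in $\mathcal C$ whose norm is bounded below independently of $\varepsilon$ and $\eta$. Now \eqref{cone} and \eqref{span} prove \eqref{tangent}.

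The same argument applies on $Y$, with $Q$ in place of $H$, by the symmetries in Lemmas~\ref{flip} and \ref{collapse}(b). Apply Lemma~\ref{repair} on $X$, and then on $Y$ with the factors exchanged. Each application leaves the other plane unchanged. The resulting Lipschitz constant is less than $L$ for small $\varepsilon$.
\end{proof}

\section{The optimal relative error}

We pair each weak transfer in the block with a strong transfer in the opposite direction. This is the arrangement of the matrix $R_4$ in \cite[Theorem~2]{medina2026}, with planes in place of lines.

\begin{theorem}\label{main}
Let $d\ge5$ be odd and $M>0$. Among orientation-preserving $M$-Lipschitz homeomorphisms $G$ of $\R^{2d}$,
\begin{equation}\label{sharp}
 \inf_G\ \sup_{x\in\R^d}\frac{\|f(x)-x\|}{1+\|x\|}
 =\inf_G\ \Lip(f-\id)=\left[1-\frac{2M^2}3\right]_+.
\end{equation}
For every $0<\beta<2M^2/3$, this class contains the following maps.
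\begin{enumerate}
\item[(i)] A bi-Lipschitz map, computed by a finite ReLU network without biases, for which $f(x)=\beta x$ for all $x$.
\item[(ii)] For every $\nu>0$, a $C^\infty$ diffeomorphism with $G(0)=0$ and $\sup_x\|f(x)-\beta x\|\le\nu$. Its Jacobian singular values lie in $[m,M]$ for some $m>0$ independent of $\nu$ and $d$.
\end{enumerate}
\end{theorem}
\begin{proof}
Both errors in \eqref{sharp} are at least $\delta(G)$, so Theorem~\ref{lower} gives the lower bound. The upper bound follows from (i) as $\beta\uparrow\min\{1,2M^2/3\}$.

Take $\Gamma$ from Proposition~\ref{block} with $L=2M^2/(3\beta)$. Split $x$ and $y$ according to $\R^d=\R^2\times\R^2\times\R^{d-4}$, and define
\begin{equation}\label{assemble}
 G(x,y)=\bigl((My_1,\,u,\,My_3),\ (v,\,Mx_2,\,\beta x_3/M)\bigr),
 \qquad (u,v)=\frac ML\,\Gamma(x_1,y_2).
\end{equation}
The blocks use disjoint input and output coordinates, so $G$ is a bi-Lipschitz homeomorphism with $\Lip(G)\le M$. By \eqref{transfer},
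\[
 h(x)=(\beta x_1/M,\ Mx_2,\ \beta x_3/M),\qquad
 g(y)=(My_1,\ \beta y_2/M,\ My_3),
\]
and $f(x)=\beta x$. Suppose $\Gamma$ were replaced by the swap of $\R^2\times\R^2$, which preserves orientation. Then $G$ would be the swap of $\R^d\times\R^d$ with positive coordinate scalings, which reverses orientation. Since $\Gamma$ reverses orientation, $G$ preserves it.

For (i), divide the boundary of $[-1,1]^4$ into cubes of side $1/n$ and take the standard triangulation obtained by ordering coordinates in each cube. Let $\Gamma_n$ agree with $\Gamma$ at the vertices and be linear on the cone over each simplex. The simplices have finitely many shapes and $\Gamma$ is smooth away from zero, so $\Lip(\Gamma_n-\Gamma)\to0$. For large $n$, the map $\Gamma_n$ is thus an orientation-reversing bi-Lipschitz homeomorphism with $\Lip(\Gamma_n)<L$. The two identities in \eqref{transfer} are linear, and $X$ and $Y$ are unions of cones of the triangulation. Hence the identities remain exact. Use $\Gamma_n$ in \eqref{assemble}. A continuous function on Euclidean space with finitely many linear pieces is a maximum of minima of those pieces \cite{ovchinnikov2002}. Maxima and minima are computed by ReLU layers without biases, which proves (i).

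For (ii), apply Lemma~\ref{slow} to a smooth isotopy from an orthogonal map to $\Gamma$. For small $\varepsilon$, this gives a smooth orientation-reversing bi-Lipschitz diffeomorphism of $\R^4$ with Lipschitz constant less than $L$. It fixes zero and agrees with $\Gamma$ outside a ball. Using it in \eqref{assemble} changes $G$, and hence $f$, by a bounded function. Replacing $G(w)$ by $\lambda G(w/\lambda)$ multiplies $\sup_x\|f(x)-\beta x\|$ by $\lambda$ and preserves the singular-value bounds. Take $\lambda>0$ small.
\end{proof}

The second inequality in \eqref{floor} is strict when $m>0$. For odd $d\ge5$, an orientation-preserving bi-Lipschitz map with $\Lip(G)\le M$ and $f=\id$ therefore exists if and only if $M>\sqrt{3/2}$. For $C^1$ maps, the condition is $M>\sqrt2$. Between these values, part (ii) with $\beta=1$ gives maps in the class of \eqref{old} whose mean-square error is at most $\nu^2$ for every data distribution at once. They have $h(0)=0$, so the dependence on $\Lip(Df)$ in \cite[Proposition~3]{medina2026} cannot be removed even in that case.

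The construction has depth one, and we do not claim that it has roots. Its lower Lipschitz constant must tend to zero as $\beta\uparrow2M^2/3$, as \eqref{floor} shows after rescaling $G$. We do not know whether the first bound in \eqref{floor} is sharp for $0<m<M$. For $d=3$, the infima in \eqref{sharp} lie between $[1-2M^2/3]_+$ and $[1-M^2/2]_+$, and their values remain open.

\end{document}
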